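# Locality levels that identify a circular distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Circular data are often compared through depth functions, which is informative only if different distributions have different depths. This work asks at which locality levels $\beta$ the local cosine distance depth, together with its global version, determines a distribution on the circle. The answer depends on the arithmetic of $\beta$. If $1/|1-2\beta|$ is not an integer, a continuum of positive analytic densities share both depths. The levels $1/4$, $1/3$, $2/3$ and $3/4$ determine every positive continuous density, so they are the only such levels outside $[3/8,5/8]$. The remaining levels $(1\pm1/M)/2$, $M\ge4$, determine all densities lying between two given positive bounds once $M$ is large. Without such bounds they are left open.

## 1 Introduction

Wind directions, planar orientations and times of day are recorded as points of the unit circle. Having no natural order, such data are often ranked by a depth function. Gismondi, Rivieccio and Pandolfo (2026) localize the cosine distance depth (CDD) of Pandolfo, Paindaveine and Porzio (2018) by averaging over only the nearest fraction $\beta$ of the distribution. They use this local depth (LCDD) in the DD-classifier of Li, Cuesta-Albertos and Liu (2012), on the principle that the DD-plot of two different distributions leaves the diagonal. The global depth violates this principle, because it records only the mean vector. It is natural to ask whether one local depth supplies the missing information, and whether the choice of $\beta$ matters.

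Up to an additive constant, the LCDD is the support function of a zonoid trimmed region (Koshevoy and Mosler, 1997). It is also an affine function of the squared distance to a measure of Chazal, Cohen-Steiner and Mérigot (2011). All levels together are known to determine the distribution. Single-level uniqueness has been proved in special classes, such as uniform laws on sets of positive reach at small levels (Brécheteau, 2017) and uniform laws on centrally symmetric polygons (Dann, Herscovici and Myroshnychenko, 2026).

The closest results come from geometry. A circular distribution with mean zero is the law of the unit tangent of a closed convex curve. Its LCDD is constant exactly when all chords cutting off a fraction $\beta$ of the perimeter have equal length, as in Ulam's floating body problem. This forces a circle for $\beta=1/3,1/4$ (Bracho, Montejano and Oliveros, 2004; Tabachnikov, 2006), for $\beta=1/5,2/5$ (Bracho et al., 2004; Asipchuk and Kosmakov, 2026), and for $\beta=1/6$ (Asipchuk, Kosmakov and Zatitskii, 2026). Other curves exist for $\beta=1/2$ (Auerbach, 1938) and in the families of Wegner (2003), which branch from the circle at the roots of $\tan k\pi\beta=k\tan\pi\beta$. All these results concern a single depth profile, the constant one.

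Our aim is to treat arbitrary profiles. We prove that identification can hold only along the sequence
$$
\tfrac14,\ \tfrac13,\ \tfrac38,\ \tfrac25,\ \tfrac5{12},\ \dots,\ \tfrac12-\tfrac1{2M},\ \dots
$$
and its reflection about $1/2$. In particular, it fails at every irrational level, and at the levels $1/5$ and $1/6$ which are rigid for Ulam's problem. It does hold at the first two terms. It also holds at all late enough terms for densities between given positive bounds.

Section 2 represents the local depth by a convex curve. Section 3 contains the uniqueness results and Section 4 the counterexamples. Section 5 draws the consequences for the DD-classifier, and Section 6 states what remains open.

## 2 Local depth for circular data

We identify $S^1$ with the unit complex numbers, so that $d_{\cos}(x,y)=1-\operatorname{Re}(x\bar y)$. Let $\mathcal P$ be the class of distributions with a positive continuous density. For $F\in\mathcal P$ and $\beta\in(0,1)$, let $B_\beta(x)$ be the arc of mass $\beta$ centred at $x$, and let $m=\int y\,dF(y)$. The population depths are
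$$
\mathrm{LCDD}^{(\beta)}(x,F)=2-\frac1\beta\int_{B_\beta(x)}d_{\cos}(x,y)\,dF(y),\qquad \mathrm{CDD}(x,F)=1+\operatorname{Re}(m\bar x).
$$

**Definition 1 (Identifying level).** Two distributions in $\mathcal P$ are *$\beta$-equivalent* if they have the same CDD and the same $\mathrm{LCDD}^{(\beta)}$ on $S^1$. The level $\beta$ is *identifying* if $\beta$-equivalent distributions are always equal.

Each $F\in\mathcal P$ is the law of $e^{iQ(U)}$, where $U$ is uniform on $[0,1]$ and $Q:\mathbb R\to\mathbb R$ is $C^1$, with $Q'>0$ and $Q(u+1)=Q(u)+2\pi$. Conversely, each such $Q$ defines a member of $\mathcal P$, with density $1/Q'(u)$ at $e^{iQ(u)}$. Put
$$
\theta(u)=\frac{Q(u+\beta)+Q(u)}2,\qquad r(u)=\frac{Q(u+\beta)-Q(u)}2\in(0,\pi),\qquad \gamma(u)=\int_u^{u+\beta}e^{iQ(t)}\,dt .
$$
Then $\theta$ is a $C^1$ diffeomorphism of $\mathbb R$, and
$$
\gamma'=2i\sin r\;e^{i\theta}. \tag{1}
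$$

**Proposition 1.** *The curve $z=\gamma\circ\theta^{-1}$ is closed and strictly convex, with $z'(t)=i\rho(t)e^{it}$ for a continuous $\rho>0$. Two distributions are $\beta$-equivalent if and only if they have the same $m$ and $z$. This holds if and only if they are $(1-\beta)$-equivalent.*

*Proof.* The first claim follows from (1). The arc $B_\beta(e^{i\theta(u)})$ is the image of $[u,u+\beta]$. Hence
$$
H(t):=\beta\,[\mathrm{LCDD}^{(\beta)}(e^{it},F)-1]=\operatorname{Re}(z(t)e^{-it}).
$$
Differentiating gives $z=(H+iH')e^{it}$, so $H$ and $z$ determine each other. Complementary arcs have antipodal centres, so the curve at level $1-\beta$ is $t\mapsto m-z(t+\pi)$. ∎

We may therefore assume $\beta\le1/2$ in all proofs.

## 3 Levels that identify the distribution

Let $\beta<1/2$, and let $F$ and $G$ be $\beta$-equivalent. A tilde marks the objects attached to $G$. Define
$$
w=\tilde\theta^{-1}\circ\theta,\qquad d=r-\tilde r\circ w,\qquad g(u)=w(u)-w(u-\beta)-\beta .
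$$
The functions $d$, $g$ and $w(u)-u$ have period $1$. Since $\tilde\gamma\circ w=\gamma$, equation (1) and the definitions give
$$
\tilde Q\circ w=Q+d,\qquad w'=\frac{\sin r}{\sin(r-d)}, \tag{2}
$$
$$
d(u)+d(u-\beta)=\tilde Q(w(u))-\tilde Q(w(u)-g(u)). \tag{3}
$$
By (2), $d\equiv0$ implies $F=G$.

**Theorem 1.** *The levels $1/4$, $1/3$, $2/3$ and $3/4$ are identifying.*

*Proof.* Let $\beta=1/n$ with $n\in\{3,4\}$. For $0\le j<n$, set $t_j(u)=\theta(u+j/n)$ and $\tilde t_j(u)=\tilde\theta(w(u)+j/n)$. Then $t_0=\tilde t_0$. Both $n$-tuples are increasing, lie in $[t_0,t_0+2\pi)$, and satisfy
$$
\sum_j z(t_j)=m,\qquad\text{and, if } n=4,\qquad t_0-t_1+t_2-t_3=-\pi. \tag{4}
$$

**Step 1.** The tuples coincide for some $u$. For every $s$, the periodic function $w(u+s)-w(u)-s$ has mean zero, so it vanishes somewhere.

If $n=3$, take $s=1/3$. At a zero we have $t_1=\tilde t_1$. Then $z(t_2)=z(\tilde t_2)$ by (4), so $t_2=\tilde t_2$.

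If $n=4$, take $s=1/2$. At a zero we have $t_2=\tilde t_2$, and (4) gives
$$
t_1+t_3=\tilde t_1+\tilde t_3,\qquad z(t_1)+z(t_3)=z(\tilde t_1)+z(\tilde t_3).
$$
If $t_1\ne\tilde t_1$, the first equality makes the intervals $[t_1,t_3]$ and $[\tilde t_1,\tilde t_3]$ strictly nested. The corresponding chords of the strictly convex curve $z$ are then disjoint. This contradicts the second equality, which gives them a common midpoint.

**Step 2.** The tuples coincide for every $u$. The Jacobian of system (4) has full rank $n-1$ at each tuple. Indeed, a linear relation among its rows reads
$$
\rho(t_j)\,S(t_j)=c\,(-1)^j\quad\text{for all } j,
$$
where $S$ is a combination of $\cos$ and $\sin$, and $c=0$ if $n=3$. If $c\ne0$, then $S$ changes sign four times in a period, which is impossible. So $c=0$. Then $S$ has at least three zeros in a period, and $S=0$.

Near each tuple $(t_j(u))$, the solutions of (4) thus form a $C^1$ curve. Since $t_0'>0$, this curve is a graph over the first coordinate. As $t_0=\tilde t_0$, the set of $u$ where the tuples coincide is open. It is also closed and nonempty, so it is $\mathbb R$. In particular $g\equiv0$.

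**Step 3.** We now have $w'(u+\beta)=w'(u)$, and $d(u+\beta)=-d(u)$ by (3). Since $1/w'=\cos d-\cot r\sin d$, it follows that
$$
\sin d(u)\,[\cot r(u)+\cot r(u+\beta)]=0 .
$$
The bracket is positive, because $r(u)+r(u+\beta)=[Q(u+2\beta)-Q(u)]/2<\pi$. As $|d|<\pi$, we get $d\equiv0$. ∎

At these levels a single coincidence of two inscribed polygons is forced, and it propagates around the circle. For larger polygons we use a maximum principle instead.

**Theorem 2.** *For every $K>1$ there is $c_K>0$ with the following property. Let $\beta\neq1/2$ be rational with denominator $n$, and let $n(1-2\beta)^2\le c_K$. Then two $\beta$-equivalent distributions with densities between $1/K$ and $K$ are equal. This applies to $\beta=(1\pm1/M)/2$ for every integer $M\ge2/c_K$.*

*Proof.* Put $\delta=1-2\beta$. Since $\delta\ge1/n$, we have $\delta\le n\delta^2\le c_K$, and we take $c_K$ small. The positive constants $c,C$ and all $O$-terms depend only on $K$. We write $\|\cdot\|$ for the supremum norm.

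Both $Q'$ and $\tilde Q'$ lie in $[1/K,K]$, so $r$ and $\tilde r$ stay in $[c,\pi-c]$. By (2), $c\le w'\le C$ and $|d'|\le C$. Also $w'=1+\chi d$ for a $C^1$ function $\chi$ with $|\chi|+|\chi'|\le C$.

**Step 1.** For $\ell$ in the span of $1,\cos,\sin$, put
$$
\Lambda(u)=\int_{w(u)-g(u)}^{w(u)}\ell(\tilde Q(t))\,dt .
$$
By equivalence, the integral of $\ell(Q)$ over $[u,u+\beta]$ equals that of $\ell(\tilde Q)$ over $[w(u),w(u)+\beta]$. The integrals over a full period also agree. Subtracting the identities for $u=v-2\beta$ and $u=v-\beta$ from the one for a full period, we obtain
$$
\Lambda(v-\beta)+\Lambda(v)=\int_v^{v+\delta}\big[\ell(Q)-w'\,\ell(Q+d)\big]\,dt . \tag{5}
$$

**Step 2.** We show that $\|g\|=O(\delta^2)$ and $\|d\|=O(\delta)$. Let $J_1$ and $J_2$ be the intervals of integration in $\Lambda(v-\beta)$ and $\Lambda(v)$. The differences between an endpoint of $J_2$ and an endpoint of $J_1$ are
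$$
\beta,\qquad w(v)-w(v-\beta),\qquad w(v-\beta)-w(v-2\beta),\qquad 1-\beta-[w(v+\delta)-w(v)] .
$$
All lie in $[c,1-c]$. The arcs $e^{i\tilde Q(J_1)}$ and $e^{i\tilde Q(J_2)}$ are therefore separated by at least $c$ on both sides. Hence the averages $z_1,z_2$ of $e^{i\tilde Q}$ over $J_1,J_2$ satisfy $|z_1-z_2|\ge c$. For a degenerate interval, the average means the point value.

Taking $\ell=1$ and $\ell=e^{ix}$ in (5) gives
$$
g(v-\beta)+g(v)=O(\delta),\qquad g(v-\beta)z_1+g(v)z_2=O(\delta).
$$
Thus $\|g\|=O(\delta)$.

Next put $\alpha=Q(v)$ and $\tilde\alpha=\alpha+d(v)=\tilde Q(w(v))$, and take
$$
\ell(x)=\sin\tfrac{x-\alpha}2\,\sin\tfrac{x-\tilde\alpha}2 .
$$
Both $\Lambda(v)$ and the right side of (5) are $O(\delta^2)$. The set $\tilde Q(J_1)$ lies within $O(\delta)$ of $x_1=\tilde Q(w(v-\beta))$. Moreover $\alpha-x_1=(r+\tilde r\circ w)(v-\beta)$ and $\tilde\alpha-x_1$ both lie in $[c,2\pi-c]$. So $\ell\ge c$ on $\tilde Q(J_1)$, and $\|g\|=O(\delta^2)$.

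Using $\ell=e^{ix}$ again now gives $e^{i\alpha}-w'(v)e^{i\tilde\alpha}=O(\delta)$. As $|d|<\pi$, this yields $\|d\|=O(\delta)$.

**Step 3.** Let $D$ be a primitive of $d$, and let
$$
\eta=\max\{|D(t)-D(s)|:|t-s|\le\delta\}.
$$
The right side of (5) equals $-\int_v^{v+\delta}\varphi\,d\;dt$, where
$$
\varphi=\int_0^1\ell'(Q+sd)\,ds+\chi\,\ell(Q+d).
$$
Integration by parts bounds it by $\eta\,(\max|\varphi|+\int|\varphi'|)$, with the maximum and the integral taken over $[v,v+\delta]$.

Take $\ell(x)=1-\cos(x-\alpha)$. On $[v,v+\delta]$ we have $\varphi=O(\delta)$ and $\varphi'=Q'+d'/2+O(\delta)$. Since $Q'+d'>0$ by (2), this gives $c\le\varphi'\le C$. Also $\Lambda(v)=O(\delta^2\|g\|)$, and $\Lambda(v-\beta)=\mu(v)g(v-\beta)$ with $c\le\mu(v)\le2$. Hence
$$
\|g\|\le C\delta\eta. \tag{6}
$$
For $\ell(x)=\sin(x-\alpha)$ we have $\varphi=1+O(\delta)$ and $\varphi'=O(1)$. So (5) and (6) give
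$$
D(v+\delta)-D(v)=O(\delta\eta). \tag{7}
$$
Returning to $\ell(x)=1-\cos(x-\alpha)$ and integrating by parts, we get
$$
\mu(v)\,g(v-\beta)=\int_v^{v+\delta}[D(t)-D(v)]\,\varphi'(t)\,dt+O(\delta^2\eta),\qquad c\le\varphi'\le C. \tag{8}
$$

**Step 4.** Suppose $\eta>0$. Choose an interval of length $\delta$ on which $D$ oscillates by $\eta$. Let $v_-$ and $v_+$ be points of minimum and maximum of $D$ on it. By (7), the functions $D-D(v_-)$ on $[v_-,v_-+\delta]$ and $D(v_+)-D$ on $[v_+,v_++\delta]$ are at least $-C\delta\eta$. Their integrals add up to $\delta\eta+O(\delta^2\eta)$. So there are a point $v$ and a sign $\sigma$ such that, on $[v,v+\delta]$, the function $\sigma[D-D(v)]$ is at least $-C\delta\eta$ and has integral at least $\delta\eta/3$.

By (3) and (6), $d(t)+d(t-\beta)=O(\delta\eta)$. Hence, for $0\le j<2n$ and $t\in[v,v+\delta]$,
$$
(-1)^j[D(t+j\beta)-D(v+j\beta)]=D(t)-D(v)+O(n\delta^2\eta).
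$$
Applying (8) at $v+j\beta$ gives
$$
\sigma(-1)^j\mu(v+j\beta)\,g(v+(j-1)\beta)\ge c\,\delta\eta-Cn\delta^3\eta>0
$$
when $c_K$ is small enough. By (3), the $2n$ numbers
$$
(-1)^j\big[d(v+(j-1)\beta)+d(v+(j-2)\beta)\big],\qquad 0\le j<2n,
$$
then all have the same strict sign. But their sum telescopes to zero, because $2n\beta$ is an integer. So $\eta=0$, and $d\equiv0$.

The last assertion of the theorem holds because $n\le2M$ at those levels. ∎

## 4 Levels that do not identify the distribution

**Theorem 3.** *Let $\beta\in(0,1)$, and suppose that $1/|1-2\beta|$ is not an integer, or that $\beta=1/2$. Then there is a continuum of mutually $\beta$-equivalent distributions with positive real-analytic densities.*

By (1), the curve $z$ is a circle of radius $2/\lambda$ exactly when
$$
\theta'=\lambda\sin r . \tag{9}
$$
We first find one solution of (9) with nonzero mean, and then deform it without changing $m$ or $z$. Write $\kappa=Q'$. The solution will satisfy, for constants $a$ and $b$,
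$$
\kappa'''+\tfrac32\kappa^2\kappa'-a\kappa'=b\sin Q . \tag{10}
$$
This is the travelling-wave form of the combined modified KdV and sine-Gordon equation of Konno, Kameyama and Sanuki (1974). The use of Bäcklund transformations for equal-chord curves follows Bor, Levi, Perline and Tabachnikov (2020). Lamé's equation plays a related role in Bialy, Bor and Tabachnikov (2020). Every identity needed here is verified below.

Define
$$
\Psi=\kappa''\sin Q-\kappa\kappa'\cos Q .
$$

**Lemma 1.** *Let $Q$ be an odd solution of (10) with $\kappa>0$ and $Q(u+1)=Q(u)+2\pi$. If $\Psi(\beta/2)=0$, then (9) holds with $\lambda=\kappa(\beta/2)/\sin Q(\beta/2)$.*

*Proof.* Put $p=\kappa''+\kappa^3/2-a\kappa$, so that (10) reads $p'=b\sin Q$. Let $\xi$ solve
$$
\xi'=\lambda\sin\xi-\kappa,\qquad \xi(-\beta/2)=Q(\beta/2).
$$
Set $Y=y_0+y_1\cos\xi+y_2\sin\xi$, where
$$
y_0=\lambda p+\lambda^3\kappa,\qquad y_1=\lambda^2\kappa'+b\sin Q,\qquad y_2=\lambda^2(a-\kappa^2/2-\lambda^2)+b\cos Q .
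$$
Then $y_0'=\lambda y_1$, $y_1'=\kappa y_2+\lambda y_0$ and $y_2'=-\kappa y_1$. It follows that $Y'=\lambda Y\cos\xi$.

At $u=-\beta/2$ we have $Q+\xi=0$ and $\lambda\sin\xi=\kappa$. There, by parity,
$$
Y=\lambda\kappa''+\lambda^2\kappa'\cos\xi=\frac{\lambda\Psi(\beta/2)}{\sin Q(\beta/2)}=0 .
$$
Hence $Y\equiv0$.

Let $Q_*=Q+2\xi$, with associated functions $\kappa_*$ and $p_*$. Using $\kappa_*+\kappa=2\lambda\sin\xi$ and $\kappa_*-\kappa=2\xi'$, we find
$$
p_*+p=(2\lambda^3+\lambda\kappa^2-2a\lambda)\sin\xi-2\lambda^2\kappa-2\lambda\kappa'\cos\xi .
$$
So $Y=0$ says that $p_*=p+(2b/\lambda)\sin(Q+\xi)$. Differentiating gives
$$
p_*'=b\sin Q+2b\cos(Q+\xi)\sin\xi=b\sin Q_* .
$$
Thus $Q_*$ solves (10).

At $-\beta/2$ we have $\xi'=0$ and $Q+\xi=0$. There $(Q_*,\kappa_*,\kappa_*',p_*)=(-Q,\kappa,-\kappa',p)$, which is the value of $(Q,\kappa,\kappa',p)$ at $\beta/2$. By uniqueness, $Q_*(u)=Q(u+\beta)$. Hence $\xi=r$ and $\theta'=\kappa+\xi'=\lambda\sin r$. ∎

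The functional equation (9) is thereby reduced to one scalar condition. The arithmetic of $\beta$ enters when we solve it.

**Proposition 2.** *Let $\beta<1/2$, with $1/(1-2\beta)$ not an integer. Then some $Q$ satisfies the hypotheses of Lemma 1, has $m>0$, and has $\Psi\not\equiv0$.*

*Proof.* Equation (10) keeps its form when $u$ is rescaled, so we normalize the period at the end.

**Step 1.** Let $A\ge0$, $E=A+1/2$ and $b=A(E-a)+\varepsilon$. Solve (10) with
$$
Q(0)=0,\qquad\kappa(0)=1,\qquad\kappa'(0)=0,\qquad\kappa''(0)=A .
$$
The solution is odd and depends analytically on $(A,a,\varepsilon)$. For $\varepsilon=0$ it is the pendulum
$$
\kappa'=A\sin Q,\qquad\kappa^2=2E-2A\cos Q\ge1,
$$
for which $\Psi\equiv0$. Therefore $\Psi=\varepsilon\Phi$, with $\Phi$ analytic in $(u,A,a,\varepsilon)$.

For small $\varepsilon$, let $T$ be the first time at which $Q=\pi$. Note that $\Psi(T)=\kappa(T)\kappa'(T)$. If $\Phi(T)=0$, then $2\pi-Q(2T-u)$ solves (10) with the same data as $Q$ at $T$. In that case $Q(u+2T)=Q(u)+2\pi$. It remains to solve
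$$
\Phi(T)=0,\qquad\Phi(\beta T)=0,\qquad\varepsilon\ne0. \tag{11}
$$

**Step 2.** On $(0,T)$ put $N=\kappa'/\sin Q$ and $\mathcal E=\kappa^2/2+N\cos Q$. Then $\Psi=N'\sin^2Q$ and $\mathcal E'=N'\cos Q$. Equation (10) gives
$$
\Psi'/\sin^2Q=b-N(\mathcal E-a). \tag{12}
$$
The right side tends to $\varepsilon$ as $u\to0$, so $\Phi=u^3/3+O(u^5)$. In particular $\Psi\not\equiv0$ when $\varepsilon\neq0$.

Differentiate (12), divide by $\varepsilon$, and let $\varepsilon\to0$. This gives
$$
(\Phi'/\sin^2Q)'+(E-a+A\cos Q)\,\Phi/\sin^2Q=0 .
$$
In terms of $\psi=\Phi/\sin Q$, it becomes
$$
-\psi''+2L^2\psi=\nu\psi,\qquad L=\frac{\kappa}{\sin Q},\qquad\nu=3E-a . \tag{13}
$$
The potential equals $2/u^2+2/(T-u)^2$ plus a bounded function. After rescaling to $(0,1)$, this bounded function depends continuously on $A$ in the supremum norm. So (13) has simple Dirichlet eigenvalues $\nu_1(A)<\nu_2(A)<\cdots$, which are continuous in $A$ by the min–max principle.

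The exponents of (13) at $T$ are $2$ and $-1$. Hence $\Phi(T)=0$ exactly when $\nu$ is an eigenvalue, and $\psi$ is then its eigenfunction. These zeros are simple in $\nu$. Otherwise $\psi_\nu=\partial\psi/\partial\nu$ would be regular at both ends, and integrating $(\psi_\nu\psi'-\psi\psi_\nu')'=\psi^2$ would give $\psi=0$.

Let $f_j(A)$ be the value of $\Phi(\beta T)$ at $\varepsilon=0$ and $\nu=\nu_j(A)$. We compare its signs at $A=0$ and for large $A$.

**Step 3.** For $A=0$ we have $Q=u$ and $T=\pi$. With $\nu=k^2$,
$$
\Phi=\frac{\cos u\sin ku-k\sin u\cos ku}{k(k^2-1)} .
$$
Thus $\nu_j(0)=(j+1)^2$, and $f_j(0)$ has the sign of
$$
\sin j\pi\beta-j\sin\pi\beta\,\cos(j+1)\pi\beta . \tag{14}
$$

For general $A$, the pendulum satisfies $L'=A-L^2\cos Q$, and hence $L'^2=L^4-2EL^2+A^2$. So $L$ decreases from $\infty$ to $L_0$ and then increases to $\infty$, where $L_0^2=E+\sqrt{E^2-A^2}\ge A$. Moreover $|L'|\ge L^2-L_0^2$. Integrating from the two ends gives
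$$
L\le L_0\coth\big(L_0\min(u,T-u)\big).
$$
Set $x=u/T$ and $R=L_0T$. Equation (13) becomes $-\psi_{xx}+V\psi=\hat\nu\psi$ on $(0,1)$, where $\hat\nu=T^2(\nu-2L_0^2)$ and
$$
0\le V=2T^2(L^2-L_0^2)\le\frac{2R^2}{\sinh^2(R\min(x,1-x))} .
$$
Since
$$
R\ge\sqrt A\int_0^\pi(1+At^2)^{-1/2}\,dt=\operatorname{arsinh}(\pi\sqrt A),
$$
the potential $V$ tends to zero locally uniformly as $A\to\infty$.

The min–max principle, with compactly supported test functions, now gives $\hat\nu_j\to(j\pi)^2$. The $L^2$-normalized eigenfunctions are bounded in $H_0^1$, so their only possible uniform limit points are $\pm\sqrt2\sin j\pi x$. They are positive near $0$, and by Sturm comparison they have no zero in $(0,\pi/\sqrt{\hat\nu_j})$. This selects the plus sign. Hence, for large $A$, $f_j(A)$ has the sign of $\sin j\pi\beta$, provided this is nonzero.

**Step 4.** There are arbitrarily large $j$ whose fractional parts $\{j\beta\}$ lie in a fixed compact subset of $(0,1/2-\beta)$. For irrational $\beta$ this is clear. For $\beta=l/n$ in lowest terms, the hypothesis excludes $n-2l\in\{1,2\}$. Hence $1/n<1/2-\beta$, and we may take $jl\equiv1\pmod n$.

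For such $j$, the numbers $\sin j\pi\beta$ and $\cos(j+1)\pi\beta$ have the same sign and are bounded away from zero. Fix $j$ so large that (14) has the opposite sign to $\sin j\pi\beta$. By Step 3 and continuity, there are $0<A_0<A_1$ with $f_j(A_0)f_j(A_1)<0$.

**Step 5.** By Step 2 and the implicit function theorem, $\Phi(T)=0$ has a continuous solution $a=a(A,\varepsilon)$ for $A\in[A_0,A_1]$ and small $|\varepsilon|$, with $a(A,0)=3E-\nu_j(A)$. Fix a small $\varepsilon\ne0$. Then $\Phi(\beta T)$ still changes sign between $A_0$ and $A_1$, so (11) has a solution.

At $\varepsilon=0$ we have $\kappa\ge1$ and
$$
\int_0^T\cos Q\,du=\int_0^\pi\frac{\cos t\;dt}{\sqrt{1+2A(1-\cos t)}}>0 .
$$
Positivity of both quantities persists for small $\varepsilon$, uniformly on $[A_0,A_1]$. The function $u\mapsto Q(2Tu)$ has the required properties. ∎

**Lemma 2.** *Let $Q$ be as in Proposition 2. Then its distribution belongs to a family $F_\tau$, $|\tau|<\tau_0$, of pairwise distinct $\beta$-equivalent distributions with positive analytic densities. Their common curve $z$ is a circle with real centre, and $F_{-\tau}$ is the mirror image of $F_\tau$ in the real axis.*

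*Proof.* For $Q$ near the given function, let $P[Q]$ be the periodic function defined by
$$
P'=\sin Q-\int_0^1\sin Q,\qquad\int_0^1P\cos Q=0 .
$$
Consider the Banach space of $1$-periodic functions that are real on $\mathbb R$, and holomorphic and bounded in a thin strip. As a function of $Q-2\pi u$ in this space, $P[Q]$ is locally Lipschitz. So $\partial_\tau Q=P[Q]$ has a unique local solution $Q_\tau$, and $Q_\tau'>0$ for small $\tau$. This is the sine-Gordon flow. Let $F_\tau$ be the corresponding distribution. All integrals below are over a period.

**Step 1.** We have $\partial_\tau\int\sin Q=\int P\cos Q=0$. Thus $\int\sin Q$ stays zero and $P'=\sin Q$. Then $\partial_\tau\int\cos Q=-\int PP'=0$, so $m$ is conserved.

**Step 2.** Put $h=\lambda\sin r-\theta'$ and $\zeta=\gamma-(2/\lambda)e^{i\theta}$. By (1), $\zeta'=(2i/\lambda)he^{i\theta}$. Since $\partial_\tau r=\tfrac12\operatorname{Im}\gamma$ and $\partial_\tau\theta'=\sin\theta\cos r$, we have
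$$
\partial_\tau h=\tfrac\lambda2\cos r\,\operatorname{Im}\zeta . \tag{15}
$$
Periodicity of $\zeta$ gives $\int he^{i\theta}=0$ for all $\tau$. Differentiating this in $\tau$ yields
$$
\int e^{i\theta}\cos r\,\operatorname{Im}\zeta=O(\|h\|).
$$
Now $\zeta(u)=\zeta(0)+O(\|h\|)$, and $\int e^{i\theta}\cos r=m\ne0$. Therefore $\|\operatorname{Im}\zeta\|=O(\|h\|)$. By Lemma 1, $h=0$ at $\tau=0$. So (15) and Gronwall's inequality give $h\equiv0$, and $\zeta$ is a real constant for each $\tau$.

Write $\zeta=\beta m-(2/\lambda)\int\cos\theta$. Since $(2/\lambda)\sin\theta=\operatorname{Im}\gamma=P(u+\beta)-P(u)$, we get
$$
\partial_\tau\zeta=\tfrac12\int\big[P(u+\beta)^2-P(u)^2\big]\,du=0 .
$$
Thus $z(t)=\zeta+(2/\lambda)e^{it}$ does not depend on $\tau$.

**Step 3.** For smooth $2\pi$-periodic $\phi$, we have $\partial_\tau\int\phi(Q)=\int\phi'(Q)P$. If this vanished at $\tau=0$ for every $\phi$, then $P/\kappa$ would be constant. Then $\kappa'$ would be a multiple of $\sin Q$, contradicting $\Psi\not\equiv0$. So some moment of $F_\tau$ is strictly monotone near $\tau=0$.

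Finally, $-Q_{-\tau}(-u)$ solves the same flow with the same initial value. It therefore equals $Q_\tau(u)$, which is the mirror symmetry. ∎

*Proof of Theorem 3.* For $\beta\ne1/2$, combine Propositions 1 and 2 with Lemma 2.

For $\beta=1/2$ we use the classical Zindler curves (Auerbach, 1938). Let $r_0(t)=\pi/2+\tfrac14\cos3t$. Solve $\theta'=\lambda\sin r_0(\theta)$, with $\lambda$ chosen so that $\theta(u+1)=\theta(u)+2\pi$. Then $\theta(u+1/6)=\theta(u)+\pi/3$.

The function $Q=\theta-r_0(\theta)$ is analytic, with $Q'>0$ and $Q(u+1/2)=\theta+r_0(\theta)$. So $r=r_0(\theta)$ and (9) holds. Threefold symmetry gives $m=0$. Since $\gamma(u)+\gamma(u+1/2)=m$, the circle $z$ is centred at the origin. Both depths are therefore constant. The distribution is not uniform, because $r$ is not constant, and its small rotations form the required family. ∎

## 5 Consequences for the DD-classifier

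**Corollary 1.** *Outside $[3/8,5/8]$, the identifying levels are exactly $1/4$, $1/3$, $2/3$ and $3/4$. At these levels, for any distinct $F_1,F_2\in\mathcal P$, the local or the global population DD-plot leaves the diagonal with positive probability.*

*Proof.* The first claim combines Theorems 1 and 3. The second follows because the depths are continuous and the densities are positive. ∎

**Corollary 2.** *Let $\beta$ be as in Theorem 3. There are $F_1,F_2$ with positive analytic densities such that, under equal priors, the Bayes error is below $1/2$, while every rule based on*
$$
\big(\mathrm{LCDD}^{(\beta)}(x,F_1),\ \mathrm{LCDD}^{(\beta)}(x,F_2),\ \mathrm{CDD}(x,F_1),\ \mathrm{CDD}(x,F_2)\big)
$$
*has error exactly $1/2$.*

*Proof.* For $\beta\ne1/2$, take $F_1=F_\tau$ and $F_2=F_{-\tau}$ from Lemma 2, with $\tau\neq0$. If $\beta>1/2$, apply the lemma at level $1-\beta$. All four depths are functions of $\operatorname{Re}x$, which has the same law under both distributions. For $\beta=1/2$, take two distinct members of the family above, whose depths are constant. In both cases $F_1\ne F_2$, so the Bayes error is below $1/2$. ∎

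No choice of separating curve can help for such a pair. Gismondi et al. (2026) select the local level from $\{0.01,0.05,0.1,0.25,0.5\}$. On the circle, $0.25$ is the only identifying level in this set. These statements concern population depths on $S^1$, and make no claim about finite samples or higher-dimensional spheres.

## 6 Conclusion

Whether the local and global cosine depths determine a circular distribution depends on the arithmetic of the locality level. We have decided the question for every level except $(1\pm1/M)/2$ with $M\ge4$. For those levels we have proved uniqueness only between fixed density bounds and for $M$ large. We conjecture that they are all identifying, so that $\beta$ is identifying exactly when $1/|1-2\beta|$ is an integer. Whether any level identifies all positive continuous densities on a higher-dimensional sphere is also left open.
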